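# A sharp threshold and an exact voltage window for universal Bayesian inference in conductance-based model neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with passive conductance-based dendrites and a noisy soma samples from a Gaussian posterior. We determine when voltage-dependent channels extend this to arbitrary posteriors. We consider trees of any size with arbitrary non-negative conductances, built from a fixed finite set of instantaneous, analytic channels that includes ohmic excitation and inhibition. Dendrites are fast, noiseless and monostable, and the soma receives additive noise.

Only two cases occur. Either every somatic distribution of every such neuron is unimodal, or single neurons approximate every continuous positive posterior over a scalar variable, uniformly on compact sets of presynaptic rates, provided that the variable is encoded in a suitable voltage window. We decide between the two cases from the channel currents alone and identify exactly which windows work. For ohmic synapses together with a standard NMDA current, the transition occurs at an inhibitory reversal potential of about −79.6 mV. At −85 mV, the range from −68 to −35 mV is such a window.

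On any such window, one suitably prewired neuron learns every posterior whose logarithm obeys a given Lipschitz bound, to a prescribed time-averaged accuracy, through a local plasticity rule. We give no bound on the number of compartments required.

## Introduction

When two witnesses roughly agree, it makes sense to average their reports and to trust the average more than either one. When they flatly contradict each other, one of them is probably wrong. A careful listener then keeps both possibilities in mind and may end up less certain than before.

Perception faces the same problem. If a sound and a flash may have different sources, the posterior over location is a mixture whose shape depends on the conflict between the cues [1]. Neural implementations of non-Gaussian inference usually rely on populations or recurrent networks [2, 3].

Jordan et al. [4] showed that a single cell suffices in the Gaussian case. In their model, dendritic reversal potentials and conductances act as means and precisions, and the somatic potential samples from the product of the corresponding densities (reviewed in [5]). Their derivation requires currents that are linear in the voltage, and they name voltage-dependent synapses, in particular NMDA receptors, as an open direction. Is the correspondence between membranes and inference special to Gaussians, or can a single neuron carry out Bayesian inference in general?

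Here we answer this question under the assumptions of fast dendrites and somatic noise made in [4]. The answer depends on the available ion channels through one sharp condition. Below this threshold, no morphology and no synaptic weights produce a distribution with two peaks. Above it, a single neuron can approximate any continuous positive posterior on a voltage window whose maximal extent we determine. No dendrite ever needs to be bistable. We also show that a local plasticity rule, which extends that of [4], learns such posteriors in a suitably prewired cell.

## Results

### Somatic distributions of neurons with active dendrites

We rescale voltages so that the inhibitory and excitatory reversal potentials are $E^{\rm I}=0$ and $E^{\rm E}=1$. A *channel* is described by its inward current per unit conductance, $f_k(v)$. We fix finitely many channels. Each is real-analytic on $[0,1]$, is not identically zero, and satisfies $f_k(0)\ge 0\ge f_k(1)$. The set always contains

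$$f_{\rm E}(v)=1-v,\qquad f_{\rm I}(v)=-v .$$

Their mixtures give ohmic conductances with any reversal potential in $[0,1]$, including the leak.

A *neuron* is a finite tree of compartments with potentials $v_i$ and coupling conductances $g_{ij}=g_{ji}>0$ along its edges. The soma has index $0$ and potential $u=v_0$. Presynaptic rates $r$ range over a compact set $R\subset[0,\infty)^n$, and there is a tonic afferent with rate $r_0=1$. The current into compartment $i$ is

$$Q_i(v,r)=\sum_j g_{ij}(v_j-v_i)+\sum_k g_i^k(r)f_k(v_i),\qquad g_i^k(r)=\sum_{\ell=0}^n W^k_{i\ell}\,r_\ell ,\tag{1}$$

with arbitrary weights $W^k_{i\ell}\ge0$.

As in [4], dendrites are replaced by their steady state. For this to be unambiguous, we require them to be *monostable*. This means that for all $u\in[0,1]$ and $r\in R$, the equations $Q_i=0$, $i\ne0$, have exactly one solution $v(u,r)$ with entries in $[0,1]$, and the Jacobian $(\partial Q_i/\partial v_j)_{i,j\ne0}$ is negative definite there. Passive trees always have this property. From now on it is part of the definition of a neuron.

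The soma receives the current $I(u,r)=Q_0(v(u,r),r)$ and obeys $C\dot u=I(u,r)+\xi$. Here $\xi$ is white noise of intensity $2C\lambda$, and $u$ is reflected at the two reversal potentials. The stationary density is

$$p(u|r)\propto\exp\Big(\frac1\lambda\int_0^u I(s,r)\,ds\Big).\tag{2}$$

With only ohmic channels, this is the Gaussian of [4], restricted to $[0,1]$.

Suppose that a scalar stimulus is encoded in a voltage window $[a,b]$, with $0<a<b<1$. A *target* is a family of probability densities $p^*(u|r)$ on $[a,b]$ that is continuous and positive on $[a,b]\times R$. Targets can describe correlated cues, outliers, or uncertainty about a common cause. We call the window *universal* if, for every $n$ and $R$, every target and every $\varepsilon>0$, some neuron achieves

$$\sup_{r\in R}\ {\rm KL}\big[p^*(\cdot|r)\,\|\,p(\cdot|r)\big]<\varepsilon .$$

### Channels permit either only unimodal posteriors or a universal window

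Call a positive concave function $\gamma$ on $(0,1)$ a *gauge* if $f_k/\gamma$ is non-increasing for every channel $k$.

**Theorem 1.**

*(a) If a gauge $\gamma$ exists, then $I(u,r)/\gamma(u)$ is non-increasing in $u$ for every neuron and every input. All somatic distributions are unimodal, and no window is universal.*

*(b) If no gauge exists, then every voltage in $(0,1)$ lies in the interior of a universal window.*

Thus, if a set of channels allows one neuron to produce one distribution with two peaks, it allows single neurons to approximate every target on some window.

### The coding window is set by the least barrier

Call a concave function $h:(0,1)\to(0,1]$ a *barrier* if $h(v)>v$ for all $v$ and, wherever $h$ is differentiable,

$$f_k(h(v))\le h'(v)\,f_k(v)\qquad\text{for all }k.\tag{3}$$

The constant $h=1$ is always a barrier.

**Theorem 2.** *Suppose that no gauge exists. Then there is a pointwise least barrier $h_*$, and*

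$$[a,b]\text{ is universal}\iff b\le h_*(a).$$

*In the approximating neurons, only the ohmic conductances depend on the input. If $b<h_*(a)$, the depth of their trees can be bounded in terms of the channels and the window alone.*

The two directions have a common origin. A barrier of the channels is inherited by every tree built from them, and so limits what any neuron can do. Conversely, above threshold a monostable branch can approximate a switch between two voltage levels. Adding a compartment moves both levels along a channel current. The levels can be moved apart until no channel helps any further, which is exactly condition (3). Many such switches, with input-dependent thresholds, then add up to any desired somatic current on the window (see Methods).

### NMDA currents cross the threshold if inhibition is sufficiently hyperpolarized

Consider the three channels $f_{\rm E}$, $f_{\rm I}$ and $N$, where $N>0$ on $[0,1)$ and $N(1)=0$. Write $q(v)=N(v)/v$.

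**Theorem 3.** *A gauge exists if and only if $q$ is non-increasing. Suppose that there is no gauge, and that $N'$ first strictly increases and then strictly decreases. Then every window $[x,y]$ with $q(y)\ge q(x)$ is universal. If $[x_*,y_*]$ maximizes $y/x$ among these windows and $\rho=y_*/x_*$, the least barrier is given by*

$$h_*(v)=\rho v\quad(v\le x_*),\qquad\int_v^{h_*(v)}\frac{ds}{N(s)}=\int_{x_*}^{y_*}\frac{ds}{N(s)}\quad(v\ge x_*).\tag{4}$$

For the magnesium block of Jahr and Stevens [6] at 1 mM, with $E^{\rm E}=0$ mV, universal windows exist precisely when $E^{\rm I}$ lies below a critical value of approximately −79.6 mV (Supplement 4). The value $E^{\rm I}=-85$ mV used in [4] is on the universal side. It gives $\rho\approx3.1$, and the window from −68 to −35 mV is universal.

A negative slope conductance alone is not enough. At $E^{\rm I}=-70$ mV the NMDA current still has one, yet every neuron built from these three channels has a unimodal distribution.

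### Local plasticity learns non-Gaussian posteriors

In each trial, an input $r$ is drawn from a fixed distribution on $R$ and a teacher potential $u^*$ is drawn from $p^*(\cdot|r)$. The neuron draws a fresh sample $u$ from its stationary density (2). With $\Phi_k'=f_k$, plastic synapses change by

$$\Delta W^k_{i\ell}=\eta\,r_\ell\,\big[\Phi_k(v_i(u^*,r))-\Phi_k(v_i(u,r))\big],\tag{5}$$

and each weight is then clipped to a fixed interval. A synapse needs only its presynaptic rate and its local voltage under the two conditions.

Eqn. (5) is a contrastive rule of a familiar type [7, 8]. Its average over $u$ is $\eta\lambda\,\partial\log p(u^*|r)/\partial W^k_{i\ell}$, the gradient from which the passive rule of [4] is derived.

**Theorem 4.** *Fix a universal window, a compact set $R$, and $M,\varepsilon>0$. There are a constant $c$ and a neuron with two groups of dendrites, with given initial weights and weight intervals, such that the following holds. Let the ohmic synapses on the soma and on the first group follow (5), and keep all other conductances fixed. Then the dendrites remain monostable. Moreover, for every target with $M$-Lipschitz $\log p^*$, every input distribution, and all $\eta>0$ and $T\ge1$,*

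$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,{\rm KL}\big[p^*(\cdot|r)\,\|\,p(\cdot|r,W_t)\big]\le\varepsilon+c\Big(\eta+\frac1{\eta T}\Big).$$

The same neuron serves the entire class of targets. With $\eta=T^{-1/2}$, the excess over $\varepsilon$ is at most $2c\,T^{-1/2}$.

## Discussion

In the model class studied here, a single cell can represent far more than Gaussian posteriors. Whether it can approximate all targets, and on which voltage range, is determined by its channels.

Dendritic trees have long been compared to layered networks [9], and even passive conductances support nonlinear function approximation [10]. The closest theorems that we know concern electrical circuits. Scellier and Mishra [11] prove universal approximation using ideal diodes and amplifiers. Van Waarde et al. [12] characterize the functions approximated by networks of monotone resistive elements, and analyze contrastive learning in them. These results concern a deterministic output. Our output is a full conditional distribution, and our circuit is a tree with prescribed channels, fixed reversal potentials and no separate amplifiers.

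It is well known that NMDA currents can make a compartment bistable, and that the opposing conductance matters [13, 14]. The condition on $q$ in Theorem 3 is this single-compartment criterion. Our contribution is that no morphology can circumvent it, that meeting it already gives universality, and that the resulting window can be computed. Among the tools, gauges extend a classical sublinearity condition for elliptic equations [15], and our first switch uses an equilibrium measure in the sense of potential theory [16]. The learning proof combines lazy training [17] with the standard analysis of projected gradient descent [18].

The constructions are existence results. They may require very many compartments and widely differing, finely tuned conductances, and we do not claim that real cells attain them. Theorem 4 also relies on prewired dendrites. Slow gating, dendritic noise and spikes are outside the model. The impossibility statements, on the other hand, hold for trees of every size.

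For preparations dominated by ohmic and NMDA conductances, and to the extent that the model applies, the theory makes three predictions.

(i) Loss of bimodality: raising the lowest reversal potential above the critical value abolishes two-peaked voltage distributions under constant input, wherever the synapses are located.

(ii) Separation of peaks: below the critical value, two modes $u_1<u_2$ satisfy $u_2-E^{\rm I}\le\rho\,(u_1-E^{\rm I})$, independently of the morphology (Supplement 4).

(iii) Cue conflict: in the universal regime, adding a conflicting cue can broaden or split the somatic distribution. In the Gaussian model of [4], additional input always increases the precision.

The main remaining question is how many compartments a given inference problem requires.

## Methods

We choose the unit of conductance so that $\lambda=1$, and write $[x]_a^b=\min(b,\max(a,x))$. A structure is *tonic* if its conductances do not depend on $r$. Derivatives of concave functions are right derivatives. By taking limits, (3) then holds at every point.

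### Branches and bundles

A *branch* is a monostable tree whose root is coupled to a clamped potential $u$. Its *response* $V(u,r)$ is the potential of its root. By the implicit function theorem and negative definiteness, $V$ is analytic and increasing in $u$.

A *bundle* is a finite set of branches attached to the same clamp. Its response $V$ is the mean of their responses, weighted by their coupling conductances. It delivers the current $G(V-u)$, where $G$ is the total coupling. Scaling all conductances of a branch leaves its potentials unchanged. Hence bundle responses form a convex set, and $G>0$ can be chosen freely.

We use four elementary facts.

*Order.* If a voltage vector with entries in $[0,1]$ satisfies $Q_i\le0$ in all dendritic compartments, there is a steady state below it with the same clamp. Indeed, for small $\tau$ the map $v\mapsto v+\tau Q(v)$ on the dendritic coordinates preserves order. It therefore maps the box between $0$ and that vector into itself, and has a fixed point there. Taking all dendritic entries equal to $1$ shows that a steady state always exists.

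*Stacking.* Couple the soma of a neuron with somatic current $J$ to a clamp through a unit conductance. The steady states correspond to the solutions of

$$v-J(v)=u .$$

Eliminating the other compartments from the Jacobian leaves the Schur complement $J'(v)-1$. If $J'<1$ at every solution, each solution is stable and is a strict upward crossing of the level $u$. There is then exactly one, so the new tree is monostable at $u$.

*Division.* Replace a fraction $1-\alpha$ of the coupling conductance of a branch by an ohmic conductance with reversal potential $c\in[0,1]$. The new equations are those of the old branch clamped at $\alpha u+(1-\alpha)c$. The response becomes $V(\alpha u+(1-\alpha)c)$. Doing this in every branch gives the same statement for bundles.

*Robustness.* Monostability on a compact set of clamp values and channel conductances persists for nearby non-negative conductances, and the potentials vary continuously. By compactness, every perturbed steady state is close to the unperturbed one, where the implicit function theorem applies.

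### Gauges and barriers constrain the whole neuron

**Lemma 1.** *Fix a neuron, an input and $u\in(0,1)$. For every barrier $h$,*

$$v_i(h(u))\le h(v_i(u)),\qquad I(h(u))\le h'(u)\,I(u).\tag{6}$$

*For every gauge $\gamma$, we have $\gamma(u)I'(u)\le\gamma'(u)I(u)$.*

*Proof.* Let $v=v(u)$. If a dendritic potential were $0$, all terms of its current would be non-negative, so its neighbors would also be at $0$. This would propagate to the soma. The same holds for the value $1$, so all $v_i$ lie in $(0,1)$.

Concavity gives $h(v_j)-h(v_i)\le h'(v_i)(v_j-v_i)$. Together with (3), this yields

$$Q_i(h(v))\le h'(v_i)\,Q_i(v)$$

for every $i$, including the soma. The right side vanishes in the dendrites. By the order property and uniqueness, $v(h(u))\le h(v)$. Since $Q_0$ is non-decreasing in the dendritic potentials, $I(h(u))\le Q_0(h(v))\le h'(u)I(u)$.

For a gauge, concavity and $\gamma f_k'\le\gamma'f_k$ similarly give

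$$\sum_j\frac{\partial Q_i}{\partial v_j}\,\gamma(v_j)\le\gamma'(v_i)\,Q_i(v).$$

Put $z_j=\gamma(v_j)-\gamma(u)\,\partial_uv_j$, so that $z_0=0$. The dendritic rows read $Hz\le0$, where $H$ is the dendritic Jacobian. The matrix $-H$ is positive definite with non-positive off-diagonal entries, so its inverse is entrywise non-negative. Hence $z\ge0$, and the somatic row gives the claim. ∎

*Proof of Theorem 1(a).* By Lemma 1, $I/\gamma$ is non-increasing. So $I$ can only change sign from positive to negative, and (2) is unimodal. By Pinsker's inequality, convergence in KL implies convergence in $L^1$, and hence almost everywhere along a subsequence. A target with a strict dip between two peaks is not such a limit of unimodal densities. ∎

### Switches from monostable dendrites

Let $\mathcal V_d$ be the closure in $L^1[0,1]$ of the responses of tonic bundles of depth at most $d$, where $d\ge1$. Its elements are non-decreasing functions, and convergence in it implies pointwise convergence at interior continuity points of the limit. The set $\mathcal V_d$ is convex, is closed under division, and contains all constants in $[0,1]$.

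Let $U_d$ consist of the pairs $0\le a\le b\le1$ for which *every* non-decreasing map $[0,1]\to[a,b]$ belongs to $\mathcal V_d$. Such maps have the form $a+(b-a)\sigma$ with $\sigma$ non-decreasing into $[0,1]$, so $U_d$ is convex. It contains the diagonal $a=b$.

Let $U$ be the closure of $\bigcup_dU_d$. For $(a,b)\in U$, every non-decreasing map into $[a,b]$ is an $L^1$ limit of tonic responses.

**Lemma 2.** *Let $V\in\mathcal V_d$ be Lipschitz, and put*

$$J(v)=G\,(V(v)-v)+\sum_kg^kf_k(v),\qquad G>0,\ g^k\ge0 .$$

*Suppose that $\psi(v)=v-J(v)$ is non-decreasing and takes a value $\theta\in(0,1)$ exactly on $[a,b]$. Then $(a,b)\in U_{d+1}$.*

*Proof.* Stacking requires approximations with controlled slope. Take a smooth probability density $m$ with compact support in $(0,1)$, and set

$$V^\alpha(u)=\int V(\alpha u+(1-\alpha)c)\,m(c)\,dc .$$

For fixed $\alpha<1$, the map $V\mapsto V^\alpha$ is continuous from $L^1$ to $C^1$. If $V$ is an actual response, then $V^\alpha$ is a $C^1$ limit of finite mixtures of divided responses. Hence, for every $V\in\mathcal V_d$, the function $V^\alpha$ is a $C^1$ limit of responses of depth at most $d$.

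The hypothesis gives $0\le V'\le\omega$ almost everywhere, where $\omega=1+(1-\sum_kg^kf_k')/G$ is continuous. As $\alpha\to1$, we have $V^\alpha\to V$ and $(V^\alpha)'\le\omega+o(1)$, both uniformly. We thus obtain neurons whose currents satisfy $J_n\to J$ and $J_n'\le1+o(1)$ uniformly. After scaling their conductances by factors tending to one, $J_n'<1$.

Stacking gives branches of depth at most $d+1$ with responses $({\rm id}-J_n)^{-1}$. These converge at every $u$ that has a unique preimage under $\psi$, that is, at all but countably many $u$. So the generalized inverse $\psi^{-1}$ lies in $\mathcal V_{d+1}$. It jumps from $a$ to $b$ at $\theta$.

For $s\in[0,1]$ and small $\alpha$, the function $\psi^{-1}(\theta+\alpha(u-s))$ arises by division. As $\alpha\to0$, it tends to the step from $a$ to $b$ located at $s$. Mixtures of these steps approximate every non-decreasing map into $[a,b]$. ∎

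**Lemma 3.** *If there is no gauge, some $U_d$ contains a pair with $a<b$.*

This first switch is constructed in Supplements 1 and 2.

### Switches can be widened up to the least barrier

**Lemma 4.** *If there is no gauge, then $h_*(a)=\max\{b:(a,b)\in U\}$ is the least barrier. If $0<a<b<h_*(a)$, then $(a,b)\in U_d$ for some $d$.*

*Proof.* The set $U$ is closed and convex. It contains $(0,0)$, $(1,1)$ and, by Lemma 3, a point above the diagonal. So $h_*$ is concave and $h_*(a)>a$ on $(0,1)$.

Fix a channel $f$, a number $\tau>0$ with $\tau f'<1$ on $[0,1]$, and $\nu>0$. The function

$$\chi(v)=v-\tau f(v)+\nu\,(v-\tfrac12)$$

is strictly increasing, and its range covers $[0,1]$. For $(a,b)\in U_d$, the function $V=[\chi]_a^b$ belongs to $\mathcal V_d$. With $J=(V-{\rm id}+\tau f)/\nu$, we find

$$v-J(v)=\tfrac12+\frac{\chi(v)-[\chi(v)]_a^b}{\nu}.$$

This is non-decreasing and equals $\frac12$ exactly on $[\chi^{-1}(a),\chi^{-1}(b)]$. By Lemma 2, the pair of endpoints belongs to $U_{d+1}$.

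By continuity, applying $\chi^{-1}$ to both coordinates maps $U$ into itself. Letting $\nu\to0$, so does $({\rm id}-\tau f)^{-1}$. Starting from $(a,h_*(a))$, we obtain

$$h_*(a)+\tau f(h_*(a))+o(\tau)\le h_*\big(a+\tau f(a)+o(\tau)\big).$$

Letting $\tau\to0$ gives (3) wherever $h_*$ is differentiable. So $h_*$ is a barrier.

Now let $h$ be any barrier. By (6), branch responses satisfy $V(h(u))\le h(V(u))$. By concavity of $h$, so do bundle responses. Choose $0<u<s<u'<h(u)$. For $(a,b)\in U$ with $0<a<1$, let responses $V_n$ converge to the step from $a$ to $b$ at $s$. Then

$$V_n(u')\le V_n(h(u))\le h(V_n(u)),$$

and in the limit $b\le h(a)$. Thus $h_*\le h$.

Finally, the convex set $\bigcup_dU_d$ contains the interior of its closure, which proves the last statement. ∎

### Input-dependent somatic currents

**Lemma 5.** *Let $(a,b)\in U$ with $a<b$. Let $S$ be continuous on $[0,1]\times R$ and Lipschitz in $u$, uniformly in $r$. For all large $\Gamma$, the function*

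$$I_\Gamma(u,r)=\Gamma\Big(\big[u+S(u,r)/\Gamma\big]_a^b-u\Big)\tag{7}$$

*is a uniform limit of currents delivered by bundles in which only ohmic conductances depend on $r$. If $(a,b)\in U_d$, depth $\max(d,2)$ suffices.*

*Proof.* We first approximate the response $\sigma(u-\theta(r))$, where $\theta$ is continuous on $R$ and $\sigma:\mathbb R\to[a,b]$ is continuous and non-decreasing.

The functions $1/(2+w\cdot r)$, $w\in[0,\infty)^n$, span a dense subspace of $C(R)$, because their derivatives in $w$ at $w=0$ give all monomials. We may therefore assume that $\theta$ is a finite linear combination of them.

Consider a passive compartment with unit coupling and with $(g^{\rm E},g^{\rm I})=\Lambda\,(1,\,1+w\cdot r)$. As $\Lambda\to\infty$, its response tends to $1/(2+w\cdot r)$. Exchanging excitation and inhibition gives one minus this function. A suitable passive bundle therefore has a response tending to

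$$c(r)=c_0-\beta\,\theta(r)\in(0,1),$$

for some constants $c_0$ and $\beta>0$. With $\alpha=\beta/(1+\beta)$,

$$\alpha u+(1-\alpha)c(r)=(1-\alpha)c_0+\alpha\,(u-\theta(r)).$$

These values lie in a compact subset of $(0,1)$. On that subset, the continuous non-decreasing function $x\mapsto\sigma\big((x-(1-\alpha)c_0)/\alpha\big)$ is uniformly approximated by the response of a tonic bundle.

Apply division to each branch of this bundle, with a scaled copy of the passive bundle in place of the ohmic conductance. Eliminating the passive compartments leaves an ohmic conductance. As $\Lambda\to\infty$, its size and reversal potential converge, uniformly in $r$, to those required for division with $c=c(r)$. By robustness, the result is monostable for large $\Lambda$, and it approximates $\sigma(u-\theta(r))$.

Next extend $S$ constantly in $u$ beyond $[0,1]$. For large $\Gamma$, the map $u\mapsto u+S/\Gamma$ has slope between $\frac12$ and $\frac32$. Let $\theta_y(r)$ be the point at which it equals $y$. This is continuous in $(y,r)$, and

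$$[u+S/\Gamma]_a^b=a+\int_a^b\mathbf 1\{u>\theta_y(r)\}\,dy .$$

Replacing the indicator by a continuous ramp of width $\delta$ changes this expression by $O(\delta)$. Riemann sums of the resulting expression converge uniformly, and they are convex combinations of functions $\sigma(u-\theta_y(r))$. Choosing the total coupling $G=\Gamma$ gives (7). ∎

The current (7) also confines the soma to the window. With $K=\sup|S|$, we have

$$I_\Gamma-S=\big(\Gamma(a-u)-S\big)_+-\big(S-\Gamma(b-u)\big)_+ .$$

On $[a,b]$, this difference is bounded by $K$ in absolute value and vanishes except within $K/\Gamma$ of the endpoints. For large $\Gamma$, it is at least $(\Gamma(a-u)-K)_+$ below the window and at most $-(\Gamma(u-b)-K)_+$ above it. Put $D_\Gamma(u,r)=\int_a^u(I_\Gamma-S)$. Then, uniformly in $r$ as $\Gamma\to\infty$,

$$\sup_{[a,b]}|D_\Gamma|\to0,\qquad\sup_{[0,1]}D_\Gamma\to0,\qquad D_\Gamma\to-\infty\ \text{ locally uniformly outside }[a,b].\tag{8}$$

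The same holds if $I_\Gamma$ is replaced by an actual bundle current within $1/\Gamma$ of it.

*Proof of Theorems 2 and 1(b).* If $b\le h_*(a)$, then $(a,b)\in U$. Given a target, choose a polynomial $P(u,r)$ within $\varepsilon/4$ of $\log p^*$ on $[a,b]\times R$. Apply Lemma 5 with $S=\partial_uP$, and attach the bundle to a soma without channels. By (2) and (8),

$$\log p(u|r)\to P(u,r)-\log\int_a^be^{P(s,r)}ds$$

uniformly on $[a,b]\times R$. The limit is within $\varepsilon/2$ of $\log p^*$, so the window is universal.

The statements on depth and input dependence follow from Lemmas 4 and 5. The converse implication is proved in Supplement 3. Theorem 1(b) follows because $h_*$ is continuous and $h_*(v)>v$. ∎

### Weight dynamics

Evaluate the negative co-content of the circuit [19] at the steady state $v=v(u,r)$:

$$F(u,r,W)=-\sum_{\text{edges }ij}\frac{g_{ij}}2(v_i-v_j)^2+\sum_{i,k}g_i^k(r)\,\Phi_k(v_i).$$

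The partial derivative of the right side in $v_i$ is $Q_i$, which vanishes in the dendrites. Therefore

$$\partial_uF=I,\qquad\partial F/\partial W^k_{i\ell}=r_\ell\,\Phi_k(v_i).$$

It follows that $p\propto e^F$, and that (5) is a stochastic gradient step on $\log p(u^*|r)$.

*Proof of Theorem 4.* The functions $\log p^*$ in the class are equicontinuous and, by normalization, uniformly bounded. So each lies within $\varepsilon/8$ of one of finitely many polynomials $P_j$.

Apply Lemma 5 with $S=P_j$. On the window, $I_\Gamma$ is bounded independently of $\Gamma$ and equals $P_j$ outside two shrinking intervals. We can thus choose bundles with currents $I_j$ such that every target is, for all $r$, within KL divergence $\varepsilon/3$ of one of the families of densities proportional to $\mathbf 1_{[a,b]}\,e^{I_j}$. Here the current itself, not its integral, appears in the exponent.

Attach all these bundles to one soma. They form the first group of dendrites. Add small positive tonic excitatory and inhibitory weights to the soma and to the roots of all branches. By robustness, the preceding statement still holds with $\varepsilon/2$. Call this neuron $A$, and its somatic current $I_A$.

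Let $\varphi(u,r)$ be the vector of the quantities $r_\ell\Phi_k(v_i)$ over all ohmic synapses of $A$. Each $I_j$ is a linear combination of $u$ and the root potentials, and $\Phi_{\rm E}(v)-\Phi_{\rm I}(v)=v+\text{const}$. Hence

$$I_j=\delta^{(j)}\cdot\varphi+\text{const},$$

where $\delta^{(j)}$ involves only synapses with positive weight. Fix a bounded box $\mathcal B$ of weight changes that contains $0$ and all $\delta^{(j)}$, and that allows no decrease of a zero weight. Let $\Delta$ be its diameter.

Now multiply all conductances of $A$ by a large factor $G$, and add $\delta\in\mathcal B$ to the weights. The potentials are those of $A$ with its weights changed by $\delta/G$. For large $G$, all weights are therefore non-negative and the dendrites are monostable. Moreover, $\nabla_\delta F\to\varphi$ uniformly as $G\to\infty$, so

$$F(u,r,\delta)=F(u,r,0)+\delta\cdot\varphi(u,r)+o(1).$$

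As the second group, attach a fixed bundle from Lemma 5 with $S=-G\,I_A$, taking $\Gamma$ sufficiently large in terms of $G$. For given $u$, this bundle does not affect the first group. By (8), as $G\to\infty$ the somatic density tends to

$$p_\delta(u|r)\propto\mathbf 1_{[a,b]}(u)\,e^{\delta\cdot\varphi(u,r)} .$$

The densities converge in $L^1$, and their logarithms converge uniformly on the window. Both convergences are uniform in $r$ and $\delta$.

The loss $\mathcal L(\delta)=\mathbb E_r\,{\rm KL}[p^*\|p_\delta]$ is convex, and $\mathcal L(\delta^*)\le\varepsilon/2$ for some $\delta^*=\delta^{(j)}$. Put $\zeta=\varepsilon/(2+2\Delta)$. Choose $G$ so large that the actual loss is within $\zeta$ of $\mathcal L$, and the mean of $\Delta W/\eta$ is within $\zeta$ of $-\nabla\mathcal L$. One choice works for all targets, all input distributions and all $\delta\in\mathcal B$.

Let $K$ bound the norm of $\Delta W/\eta$. Clipping does not increase the distance to $\delta^*$, so convexity gives

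$$\mathbb E|\delta_{t+1}-\delta^*|^2\le\mathbb E|\delta_t-\delta^*|^2-2\eta\,\mathbb E\big[\mathcal L(\delta_t)-\mathcal L(\delta^*)-\zeta\Delta\big]+\eta^2K^2 .$$

Summing over $t$, the time-averaged actual loss is at most

$$\frac\varepsilon2+\zeta(1+\Delta)+\frac{\Delta^2}{2\eta T}+\frac{\eta K^2}2 ,$$

which is the stated bound with $c=\max(\Delta^2,K^2)/2$. ∎

## References

1. Körding, K. P. et al. Causal inference in multisensory perception. *PLoS ONE* **2**, e943 (2007).
2. Ma, W. J., Beck, J. M., Latham, P. E. & Pouget, A. Bayesian inference with probabilistic population codes. *Nat. Neurosci.* **9**, 1432–1438 (2006).
3. Buesing, L., Bill, J., Nessler, B. & Maass, W. Neural dynamics as sampling: a model for stochastic computation in recurrent networks of spiking neurons. *PLoS Comput. Biol.* **7**, e1002211 (2011).
4. Jordan, J., Sacramento, J., Wybo, W. A. M., Petrovici, M. A. & Senn, W. Conductance-based dendrites perform Bayes-optimal cue integration. arXiv:2104.13238 (2021).
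5. von Hünerbein, B. et al. Dendritic structure enables powerful plasticity. arXiv:2608.23251 (2026).
6. Jahr, C. E. & Stevens, C. F. Voltage dependence of NMDA-activated macroscopic conductances predicted by single-channel kinetics. *J. Neurosci.* **10**, 3178–3182 (1990).
7. Ackley, D. H., Hinton, G. E. & Sejnowski, T. J. A learning algorithm for Boltzmann machines. *Cogn. Sci.* **9**, 147–169 (1985).
8. Kendall, J., Pantone, R., Manickavasagam, K., Bengio, Y. & Scellier, B. Training end-to-end analog neural networks with equilibrium propagation. arXiv:2006.01981 (2020).
9. Poirazi, P., Brannon, T. & Mel, B. W. Pyramidal neuron as two-layer neural network. *Neuron* **37**, 989–999 (2003).
10. Stöckel, A. & Eliasmith, C. Passive nonlinear dendritic interactions as a computational resource in spiking neural networks. *Neural Comput.* **33**, 96–128 (2021).
11. Scellier, B. & Mishra, S. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.
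12. van Waarde, H. J., Scellier, B. & Nguyen, E. T. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162 (2026).
13. Lazarewicz, M. T. et al. Analysis of NMDA-dependent voltage bistability in thin dendritic compartments. *Neurocomputing* **69**, 1025–1029 (2006).
14. Sanders, H., Berends, M., Major, G., Goldman, M. S. & Lisman, J. E. NMDA and GABA-B (KIR) conductances: the "perfect couple" for bistability. *J. Neurosci.* **33**, 424–429 (2013).
15. Brezis, H. & Oswald, L. Remarks on sublinear elliptic equations. *Nonlinear Anal.* **10**, 55–64 (1986).
16. Saff, E. B. & Totik, V. *Logarithmic Potentials with External Fields* (Springer, 1997).
17. Chizat, L., Oyallon, E. & Bach, F. On lazy training in differentiable programming. *NeurIPS* (2019).
18. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML* (2003).
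19. Millar, W. Some general theorems for non-linear systems possessing resistance. *Phil. Mag.* **42**, 1150–1160 (1951).
20. Glicksberg, I. L. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* **3**, 170–174 (1952).

---

# Supplements

## 1 Without a gauge, some neuron has an unstable somatic state

We show that if there is no gauge, some tonic neuron satisfies

$$I(u_0)=0<I'(u_0)\qquad\text{for some }u_0\in(0,1).\tag{9}$$

Suppose that none does. We construct a gauge.

The currents of tonic neurons form a convex cone $\mathcal K$, since somata can be merged and conductances scaled. This cone contains every $f_k$. For $u\in(0,1)$, define

$$\omega(u)=\sup\{I'(u)/I(u):\ I\in\mathcal K,\ I(u)>0\}.$$

If $I_1(u)>0>I_2(u)$, then $I_1/I_1(u)-I_2/I_2(u)$ belongs to $\mathcal K$ and vanishes at $u$. Its slope there is non-positive, so $I_1'/I_1\le I_2'/I_2$ at $u$. It follows that

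$$I'\le\omega I\quad\text{for all }I\in\mathcal K,\qquad-\frac1{1-u}\le\omega(u)\le\frac1u,\tag{10}$$

where the two bounds come from $f_{\rm E}$ and $f_{\rm I}$.

Fix $0<s<u$. Choose $I\in\mathcal K$ with $I(u)=s$ and with $w=I'(u)/s$ close to $\omega(u)$. We may assume that $I$ includes a small positive multiple of $\frac12-v$. This current satisfies the first inequality of (10) strictly. Hence $I'<\omega I$ on $(0,1)$, and $I(0)>0>I(1)$.

For any $x\in[0,1]$, every solution of $v-I(v)=x$ is then interior and satisfies

$$I'(v)<\omega(v)(v-x)\le1 .$$

Stacking therefore produces a branch. At the clamp value $u-s$, it delivers the current $s$ with slope $sw/(1-sw)$. Letting $w\to\omega(u)$ gives

$$\omega(u-s)\ge\frac{\omega(u)}{1-s\,\omega(u)}=\omega(u)+\frac{s\,\omega(u)^2}{1-s\,\omega(u)} .$$

So $\omega$ is non-increasing and $\omega'\le-\omega^2$ almost everywhere. By monotonicity, this also holds in the sense of distributions. The function $\gamma=\exp\int\omega$ thus satisfies $\gamma''=(\omega'+\omega^2)\gamma\le0$. By (10), every $f_k/\gamma$ is non-increasing. Hence $\gamma$ is a gauge. ∎

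## 2 Construction of the first switch

We prove Lemma 3, starting from a neuron that satisfies (9). Adding a small ohmic conductance with reversal potential $u_0$, we may assume $I(0)>0>I(1)$.

**A response with a vertical tangent.** Where $I'>0$, put $z(v)=v-I(v)/I'(v)$. The set

$$O=\{v\in(0,1):\ I'(v)>0,\ 0<z(v)<1\}$$

is open and contains $u_0$. Let $L=\sup_OI'$, and let $v_1$ be a limit point of a maximizing sequence. Then $I'(v_1)=L$ and $z(v_1)\in[0,1]$. The signs of $I(0)$ and $I(1)$ force $v_1\in(0,1)$.

We claim that $v_1\in O$. Otherwise $z(v_1)\in\{0,1\}$, so $I(v_1)=L\,(v_1-z(v_1))\ne0$. On $O$, the difference $z-z(v_1)$ then has the sign of $I(v_1)$. On the other hand, $z'=II''/I'^2$, and by analyticity $I''$ has constant sign on each side of $v_1$. So near $v_1$, the difference $z-z(v_1)$ has the sign of $I(v_1)(I'-L)$. Nearby points of $O$ would have $I'>L$, a contradiction.

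Let $0<t<1/L$ and $x\in(0,1)$. Every solution of $v-tI(v)=x$ is interior and satisfies $tI'(v)<1$. Otherwise $z(v)$ would lie between $v$ and $x$, giving $v\in O$ with $I'(v)>L$. Scaling the neuron by $t$ and stacking thus gives a tree, of some fixed depth $d$, that is monostable at all clamp values in $(0,1)$.

The function $\psi={\rm id}-I/L$ is analytic and non-constant. It satisfies $\psi'\ge0$ near $v_1$ and $\psi'(v_1)=0$. With $x_1=z(v_1)\in(0,1)$, the leading term of $\psi-x_1$ is therefore a positive multiple of $(v-v_1)^m$, where $m\ge3$ is odd. As $t\uparrow1/L$, the responses converge near $x_1$ to the local inverse $\psi^{-1}$.

For small $\alpha>0$, set

$$\tilde V(y)=\psi^{-1}(x_1+\alpha y),\qquad|y|\le1 .$$

Division restricts the effective clamp to a small neighborhood of $x_1$. Hence $u\mapsto\tilde V(u-s)$ belongs to $\mathcal V_d$ for every $s\in[0,1]$.

The derivative $\kappa=\tilde V'$ is positive and integrable, and tends to infinity at $0$. We have

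$$(\psi^{-1})''=-\frac{\psi''}{\psi'^3},\qquad(\psi^{-1})'''=\frac{3\psi''^2-\psi'\psi'''}{\psi'^5}.$$

The leading term of the last numerator is a positive multiple of $m^2(m-1)(2m-1)(v-v_1)^{2m-4}$. So for small $\alpha$, the kernel $\kappa$ decreases away from $0$ and is convex on each side of $0$.

**A mixture with constant maximal slope.** Choose $0<\delta\le\frac14$ so that $\kappa\ge3$ on $[-2\delta,2\delta]$, and let $Y=[\frac12-\delta,\frac12+\delta]$. We construct a probability measure $\mu$ on $Y$ and a constant $L_0$ such that, almost everywhere,

$$\kappa*\mu=L_0\ \text{ on }Y,\qquad\kappa*\mu\le L_0\ \text{ on }[0,1].\tag{11}$$

For large $n$, choose $\epsilon_n^\pm>0$ with $\kappa(\epsilon_n^+)=\kappa(-\epsilon_n^-)=n$. Put $\kappa_n(y)=\kappa(y+\epsilon_n^+)$ for $y\ge0$, and $\kappa_n(y)=\kappa(y-\epsilon_n^-)$ for $y\le0$. These kernels are continuous on $[-\frac34,\frac34]$. They have the same monotonicity and convexity properties as $\kappa$, and converge to it in $L^1$.

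The Kakutani–Fan–Glicksberg theorem [20] states that a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that it has a closed graph and non-empty convex values. Apply it to the probability measures on $Y$ with the weak topology. To each $\mu$, assign the probability measures supported on the minimizers of $\kappa_n*\mu$ in $Y$. A fixed point $\mu_n$ satisfies $\kappa_n*\mu_n\ge L_n$ on $Y$, for some constant $L_n$, with equality on the support of $\mu_n$.

On a gap between two points of the support, $\kappa_n*\mu_n$ is convex, and hence at most $L_n$. Beyond the outermost points of the support, it decreases outwards. So $\kappa_n*\mu_n\le L_n$ on $[0,1]$, with equality on $Y$.

Since $2\delta L_n\le\|\kappa\|_1$, a subsequence satisfies $L_n\to L_0$ and $\mu_n\to\mu$ weakly. Then $\kappa_n*\mu_n\to\kappa*\mu$ in the sense of distributions, which gives (11). By the choice of $\delta$, we have $L_0\ge3$.

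**The switch.** The mixture $V=\tilde V*\mu$ belongs to $\mathcal V_d$ and is Lipschitz by (11). With $J=(V-{\rm id})/(L_0-1)$, the function

$$v-J(v)=\frac{L_0v-V(v)}{L_0-1}$$

is non-decreasing, and it is constant on $Y$. Its value there is $(L_0/2-V(\frac12))/(L_0-1)$, which lies in $(0,1)$. Lemma 2 gives a pair $(a,b)\in U_{d+1}$ with $[a,b]\supset Y$. ∎

## 3 Windows that extend beyond the least barrier are not universal

Write $h=h_*$ and suppose that $b>h(a)$. Choose a compact interval $Y$ of positive length slightly to the right of $a$. We can arrange that $Y$ lies strictly to the left of $h(Y)$, that $h(Y)\subset(a,b)$, and that no $f_k$ vanishes on $Y$. Since $h<1$ on $Y$, concavity gives $h'>0$ there.

**The barrier is regular on a subinterval.** On $Y$, condition (3) reads

$$m_-(v,h(v))\le h'(v)\le m_+(v,h(v)),$$

with the Lipschitz functions

$$m_-(v,y)=\max_{k:\,f_k>0\text{ on }Y}\frac{f_k(y)}{f_k(v)},\qquad m_+(v,y)=\min_{k:\,f_k<0\text{ on }Y}\frac{f_k(y)}{f_k(v)} .$$

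Suppose that both inequalities are strict at some interior point of differentiability. Replacing $h$ by a short chord around that point gives another barrier. By minimality, $h$ is affine there.

Otherwise, $h'$ equals $m_-$ or $m_+$ at every interior point of differentiability. If the two bounds agree along the whole graph, $h'$ is Lipschitz. If they do not, choose a point of differentiability at which they differ. Since $h'$ is continuous at that point, it follows one and the same bound nearby.

In all cases we may shrink $Y$ so that $h'$ is Lipschitz on it.

**The constraint survives approximation.** Take a single input and the target $p^*(u)\propto\exp\big((u-c)^2\big)$, with $c$ strictly between $Y$ and $h(Y)$. Suppose that somatic densities $p_n$ satisfy ${\rm KL}[p^*\|p_n]\to0$. Then $p_n\to p^*$ in $L^1$ and, along a subsequence, almost everywhere.

Put $F_n=\log p_n$ and $s=(h')^2$. The function $s$ is Lipschitz and non-increasing on $Y$. By (6), $(F_n\circ h)'\le s\,F_n'$. Integration by parts gives, for $x<y$ in $Y$,

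$$F_n(h(y))-F_n(h(x))\le s(y)F_n(y)-s(x)F_n(x)+\int_x^y|s'|\,F_n .$$

Let $F^*=\log p^*$. Since $h$ is bi-Lipschitz on $Y$, the four boundary terms converge for almost all $x$ and $y$. Fatou's lemma, applied to $|s'|(p_n-F_n)\ge0$, shows that the upper limit of the integral is at most $\int_x^y|s'|F^*$. Therefore

$$F^*(h(y))-F^*(h(x))\le\int_x^ys\,(F^*)' .$$

The left side is positive because $h(Y)$ lies above $c$. The right side is negative because $Y$ lies below $c$. This contradiction completes the proof of Theorem 2. ∎

## 4 The NMDA window

*Proof of Theorem 3.* If $q$ is non-increasing, then $\gamma(v)=v$ is a gauge. Conversely, for any gauge both $N/\gamma$ and $\gamma/v$ are positive and non-increasing. Hence so is their product $q$.

Now assume that there is no gauge and that $N'$ has the stated shape. The function $v^2q'=vN'-N$ has derivative $vN''$, so it first increases and then decreases. It is negative at both ends and positive somewhere. Hence there are $v_-<v_+$ such that $q$ falls from $+\infty$ on $(0,v_-)$, rises on $(v_-,v_+)$, and falls to $0$ on $(v_+,1)$.

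Let $x_0<v_-$ satisfy $q(x_0)=q(v_+)$. Any pair $x<y$ with $q(y)\ge q(x)$ has $x\in[x_0,v_+)$ and $y<1$. By compactness, the maximal ratio $\rho>1$ is attained.

**Lower bound.** Let $h$ be a barrier. Concavity gives $h'\le h/v$, so (3) implies $q(h(v))\le q(v)$. On $(x_0,v_+)$ we have $q<q(v_+)$, so $h$ does not take the value $v_+$ there. Since $h(v_+)>v_+$, continuity gives $h\ge v_+$ on $[x_0,v_+]$.

For a pair $x<y$ as above, we thus have $h(x)\ge v_+$ and $q(h(x))\le q(y)$. As $q$ strictly decreases beyond $v_+$, it follows that $h(x)\ge y$. By Theorem 2, $[x,y]$ is universal.

In particular, $h(x_*)\ge y_*$. Concavity then gives $h(v)\ge\rho v$ for $v\le x_*$. For $v\ge x_*$, condition (3) shows that $\int_v^{h(v)}ds/N(s)$ is non-decreasing as long as $h<1$. So every barrier lies above the function defined by (4).

**The bound is a barrier.** Now let $h$ denote the function defined by (4). Since $\int ds/N(s)$ diverges at $1$, it is well defined, with $v<h(v)<1$.

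By maximality of $\rho$, we have $N(\rho v)\le\rho N(v)$ whenever $\rho v\le1$, with equality at $x_*$. This gives (3) for $N$ on $(0,x_*]$. It also gives

$$N(y_*)=\rho N(x_*),\qquad N'(y_*)=N'(x_*).$$

For $v\ge x_*$ we have $h'=N(h)/N(v)$. So (3) holds there for $N$ with equality, and $h'$ is continuous at $x_*$. Differentiating once more,

$$h''(v)=h'(v)\,\frac{N'(h(v))-N'(v)}{N(v)} .$$

The points $x_*$ and $y_*$ lie on opposite sides of the maximum of $N'$. If $v>x_*$ lies before that maximum, then $N'(v)>N'(y_*)>N'(h(v))$. If it lies after the maximum, then $N'(v)>N'(h(v))$ directly. Thus $h$ is concave.

Finally, (3) for $f_{\rm I}$ and $f_{\rm E}$ reads $vh'\le h$ and $1-h\le(1-v)h'$. Both follow from concavity, since $h(0+)=0$ and $h(1-)=1$. ∎

**Separation of modes.** Under the same assumptions, $\min(\rho'v,1)$ is a barrier for every $\rho'\ge\rho$. By (6), $I(y)/y\le I(x)/x$ whenever $0<x<y<1$ and $y/x\ge\rho$. The current is negative just above a lower mode and positive just below a higher one. The ratio of two modes is therefore at most $\rho$, which is prediction (ii).

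**Numerical values.** We now measure the voltage $v$ in mV. The NMDA current of [6] at 1 mM magnesium is

$$N(v)=-v\,B(v),\qquad B(v)=\frac1{1+e^{-\beta v}/3.57},\qquad\beta=0.062 .$$

For $v\le0$,

$$N''=B'\,\big(\beta|v|(1-2B)-2\big).$$

The bracket is negative where $B\ge\frac12$ and strictly decreasing in $v$ where $B<\frac12$. So $N''$ changes sign exactly once, at $\hat v\approx-47.35$ mV, and $N$ has the shape required in Theorem 3 whenever $E^{\rm I}<\hat v$. If $E^{\rm I}\ge\hat v$, then $N$ is concave on the voltage range and $q$ is non-increasing.

For $E^{\rm I}<\hat v$, a gauge fails to exist exactly when $(v-E^{\rm I})N'-N$ is positive at its maximum $\hat v$. At that point $N/N'=2/\beta$. The threshold is therefore

$$E^{\rm I}<\hat v-2/\beta\approx-79.6\ \text{mV}.$$

For $E^{\rm I}=-85$ mV, we have

$$\frac{N(-68)}{17}\approx0.2002<0.2027\approx\frac{N(-35)}{50},$$

so the window from −68 to −35 mV is universal.
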